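# Conjugate points in the geometry of geometric–optical illusions: A rigidity theorem

Claude

*Autonomous unpublished manuscript*

> **Abstract** — In the Riemannian model of Ehm and Wackermann, a pattern of curves (the "context") with unit tangent $v$ induces the metric $I+2\alpha\,v\otimes v$, and a line segment (the "target") is seen as a shortest path. We ask which contexts never refocus geodesics. For smooth contexts on the whole plane and any fixed $\alpha>0$, only families of parallel straight lines do so. Every other such context has conjugate points and a target with two different percepts. No periodicity, decay, or curvature bound is assumed. If isolated singular points are admitted, absence of conjugate points forces their indices to be nonnegative with sum at most one, and sum zero again forces parallel lines. The three remaining patterns (one loop, two loops, one whorl) all occur, with non-flat geometries in which every percept is unique. The proof compares the metrics that one context induces at all values of $\alpha$.

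## 1 Introduction

A straight line drawn across an array of curves often looks bent. Ehm and Wackermann [1] describe this effect by letting the array change the metric of the drawing plane, so that the perceived line becomes a shortest path. They later extended the approach to circular targets [2]. They compare their principle with Fermat's, the context playing the part of an optical medium.

An inhomogeneous medium may do more than bend rays. It may act as a lens and reunite rays that leave a common point. For a model of perception this matters, because a geodesic is no longer shortest beyond such a focus, and the minimum principle may then return several percepts for one stimulus. This leads to our question: *which contexts bend lines without ever focusing them?*

One might expect many, since any geometry of negative curvature has this property. We show that among smooth contexts filling the plane there is none. With isolated singular points there are some, but only in three topological types.

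Section 2 fixes the setting, Section 3 states the results, and Section 4 shows that they are sharp. Limitations and related work are discussed in Section 5. The proofs are collected in the Appendix.

## 2 Contexts, percepts, and conjugate points

Let $P\subset\mathbb R^2$ be a set without accumulation points in $\mathbb R^2$. It may be empty, finite, or infinite. A *context* is a $C^\infty$ line field on $\Omega=\mathbb R^2\setminus P$, spanned locally by a unit vector $v=(\cos\vartheta,\sin\vartheta)$. It is *regular* if $P=\emptyset$, and *parallel* if it is constant. The *index* of a point $p\in P$ is
$$
j_p=\frac1{2\pi}\oint d\vartheta\ \in\ \tfrac12\mathbb Z ,
$$
the integral being taken counterclockwise over a small circle about $p$. Borrowing the names used for fingerprints, we call $p$ a *loop* if $j_p=\frac12$ and a *whorl* if $j_p=1$.

Given the strength parameter $\alpha>0$, the metric and length of [1] are
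$$
G=I+2\alpha\,v\otimes v,\qquad L_G(x)=\int\sqrt{\langle\dot x,G(x)\dot x\rangle}\,dt. \tag{1}
$$
We put $G=I$ on $P$. A *target* is a straight segment. A *percept* of it is a Lipschitz curve of least $L_G$-length with the same endpoints, taken up to parameterization. Percepts exist, since $L_G$ is lower semicontinuous and comparable to Euclidean length. Within $\Omega$ they are smooth geodesics, so for a regular context they are the solutions to problem GP of [1]. A target with more than one percept is *ambiguous*.

The context *has conjugate points* if some geodesic in $\Omega$ carries a nonzero Jacobi field that vanishes twice. This is the precise meaning of focusing.

## 3 Contexts without conjugate points

### 3.1 Regular contexts

**Proposition 1.** *Let $\alpha>0$. For a regular context on $\mathbb R^2$ the following are equivalent:*

(a) *the context is parallel;*

(b) *it has no conjugate points;*

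(c) *no target is ambiguous.*

Thus a regular context that distorts any target at all makes some target ambiguous, however small $\alpha$ may be. This does not conflict with the perturbation analysis in [1], where the target is fixed first and $\alpha$ then tends to zero.

### 3.2 Contexts with singular points

Many classical figures have a center. Proposition 1 is a special case of a result that allows for such points.

**Proposition 2.** *Let a context on $\mathbb R^2\setminus P$ be given. Suppose that for some $\alpha>0$ it has no conjugate points, or no ambiguous target. Then*
$$
j_p\ge0\quad\text{for all }p\in P,\qquad \sum_{p\in P}j_p\le1. \tag{2}
$$
*If the sum is zero, the context is parallel.*

Apart from points of index zero, a non-parallel context of this kind therefore has exactly one loop, exactly two loops, or exactly one whorl. A single saddle, a second whorl, or a third loop produces conjugate points and ambiguous targets, whatever the rest of the drawing looks like.

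### 3.3 The role of the strength parameter

For $k>0$ put $G_k=I+(k^2-1)\,v\otimes v$, so that $G=G_\lambda$ with $\lambda=\sqrt{1+2\alpha}$. As in [1], let
$$
\omega=\partial_1v_2-\partial_2v_1,\qquad \mathfrak C=v_1\partial_2\omega-v_2\partial_1\omega-\omega^2 .
$$
The approximation $K\approx2\alpha\mathfrak C$ to the Gaussian curvature in [1] has an exact form, known from the theory of nematic sheets [3, 4]:
$$
K_k=(1-k^{-2})\,\mathfrak C,\qquad K_k\,dA_k=(k-k^{-1})\,\mathfrak C\,dx. \tag{3}
$$
Here $dx$ and $dA_k$ are the area elements of $I$ and $G_k$.

The idea of the proof is easiest to see for a regular context with integrable $\mathfrak C$. Each $G_k$ is complete, so Cohn-Vossen's inequality [5] gives $(k-k^{-1})\int\mathfrak C\,dx\le2\pi$. Since $k-k^{-1}$ takes all real values, $\int\mathfrak C\,dx=0$. Hopf's method [6], on the other hand, makes the total curvature strictly negative for a non-flat metric without conjugate points.

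The hypothesis thus concerns one strength, while the argument uses all of them, including those with $k<1$, which have no perceptual meaning. In general $\mathfrak C$ is not known to be integrable and $P$ may be infinite. The Appendix handles this with quasiconformal maps.

**Remark 1.** In [1] the curvature was observed to take both signs for the contexts of types 1 and 2. By Proposition 2, it must do so for every non-parallel regular context on $\mathbb R^2$, and for every context violating (2). Indeed, $K\le0$ excludes conjugate points. Turning the context by $90^\circ$ at each point preserves the indices and reverses the sign of $\mathfrak C$ (Appendix A1), which settles the case $K\ge0$.

## 4 Examples

**Vertical shifts.** Consider the curves $x_2=\sin x_1+\text{const}$, a regular context of type 1 in the sense of [1]. The first derivatives of $G$ vanish on the axis $x_1=0$, which is therefore a geodesic. There $\mathfrak C=\frac14$ by (5) below, and vertical lengths are multiplied by $\sqrt{1+\alpha}$. Conjugate points on the axis thus lie at Euclidean distance
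$$
\ell^*=\pi\sqrt{\frac{2(1+2\alpha)}{\alpha(1+\alpha)}} .
$$
For the value $\alpha=0.05$ measured in [1], this is about $3.2$ wavelengths.

Every longer target on the axis is ambiguous. The half-turn about its midpoint is an isometry, so a unique percept would pass through that midpoint. By repeated bisection it would be the target itself, which is not shortest.

**Cones.** For concentric circles, $G=dr^2+\lambda^2r^2d\varphi^2$ is a cone of angle $2\pi\lambda$, and all percepts are unique. For Hering's pencil of lines, $G=\lambda^2dr^2+r^2d\varphi^2$ is a cone of angle $2\pi/\lambda$. It has no conjugate points, yet a target crossing the center has two percepts. Properties (b) and (c) therefore differ once singular points are present.

**Curved loops and whorls.** These cones are flat away from the center. However, flatness is forced only when the total index is zero, and (2) cannot be improved.

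**Proposition 3.** *There are three contexts whose singular sets consist of one loop, two loops, and one whorl, respectively, with the following property. For every $\alpha>0$ one has $K\le0$ and $K\not\equiv0$, there are no conjugate points, and no target is ambiguous.*

The whorl is a family of spirals meeting the radii at an angle $\beta$ with $\cos^2\beta=1/(2+r^2)$. The other two contexts are constructed in Appendix A6.

## 5 Discussion

The results have three limitations.

1. They concern contexts that fill the plane up to isolated points. No general bound is given for the length of an ambiguous target, and a bounded display need not contain one.
2. They concern the Riemannian problem GP. The problem VP of [1] agrees with it only to first order in $\alpha$, and we do not know whether Proposition 1 holds for VP.
3. Ambiguity is a property of the model. Whether observers experience it as bistability is an experimental question, for which the sine context offers a stimulus.

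The closest earlier result is due to Gevirtz [7]. Line fields with $\mathfrak C=0$ define the Hencky–Prandtl nets of plasticity theory. Gevirtz proved that such a net on the whole plane with only isolated singularities has at most two of them, and he listed all these nets. We do not recover his explicit list. For smooth fields, Proposition 2 extends the bound of two, counting singular points of nonzero index, from flat geometries to all geometries without conjugate points. Proposition 3 shows that this class is strictly larger in each nontrivial type. The curvature concentrated at singular points of metrics of the form (1) was studied by Duffy and Biggins [8].

A second line of work starts from Hopf's theorem on tori [6]. A complete plane without conjugate points is known to be flat if it is Euclidean outside a compact set [9], is asymptotically Euclidean [10], or has exactly Euclidean area growth [11]. Recently Chen and Ge [12] and Ge [13] derived flatness from conditions on how geodesics intersect. None of these conditions is assumed here. Nor would bounded eigenvalues and a constant determinant suffice: a rounded cone of angle slightly above $2\pi$, written in equal-area polar coordinates, has both and is free of conjugate points. Our first step is Hopf's identity, in the weak form also used in [12, eq. (3.1)]. The new step is to transfer it to the other metrics $G_k$.

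In summary, a regular context on the whole plane cannot distort without also focusing. The contexts that do so need a loop or a whorl, and the concentric circles of the classical illusions are the simplest instance.

## Appendix

Throughout, $\chi$ is a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Constants $C$ may depend on $\alpha$ and $k$.

### A1. Curvature and shortest curves

*Derivation of (3).* Let $v^\perp$ be $v$ turned counterclockwise by $90^\circ$, let $(\xi,\eta)$ be the coframe dual to $(v,v^\perp)$, and put $s=\operatorname{div}v$. The forms $\mathfrak b=\omega\,\xi$ and $\mathfrak s=s\,\eta$ do not depend on the sign of $v$, and
$$
d\vartheta=\mathfrak b+\mathfrak s,\qquad d\xi=\omega\,\xi\wedge\eta,\qquad d\eta=s\,\xi\wedge\eta .
$$
Since $d\vartheta$ is closed,
$$
d\mathfrak s=-d\mathfrak b=\mathfrak C\,dx,\qquad \mathfrak C=\partial_vs+s^2=\partial_{v^\perp}\omega-\omega^2. \tag{4}
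$$
Thus $\mathfrak C=\operatorname{div}(sv)=\operatorname{div}(\omega v^\perp)$. As $\operatorname{div}(v\otimes v)=sv+\omega v^\perp$, we obtain
$$
2\,\mathfrak C=\sum_{i,j}\partial_i\partial_j(v_iv_j). \tag{5}
$$
Replacing $v$ by $v^\perp$ interchanges $\mathfrak b$ and $\mathfrak s$, and so reverses the sign of $\mathfrak C$.

The coframe $(k\xi,\eta)$ is orthonormal for $G_k$, and
$$
d(k\xi+i\eta)=-i\,\varpi_k\wedge(k\xi+i\eta),\qquad \varpi_k=k\,\mathfrak b+k^{-1}\mathfrak s. \tag{6}
$$
Hence $\varpi_k$ is its connection form. Now (3) follows from $K_k\,dA_k=-d\varpi_k$ and $dA_k=k\,dx$. □

**Lemma 1.** *If no target is ambiguous, then no geodesic $\gamma:\mathbb R\to\Omega$ has conjugate points.*

*Proof.* It suffices to show that $\gamma|_{[0,t]}$ is shortest for all $t>0$. Otherwise there is a largest $T\in(0,\infty)$ for which it is. For $y$ near $\gamma(T)$, let $c_y:[0,1]\to\mathbb R^2$ be the constant-speed shortest curve from $\gamma(0)$ to $y$. By the Arzelà–Ascoli theorem and uniqueness, $c_y$ depends continuously on $y$ in the uniform norm. Hence it avoids $P$, and $c_y(t)=\exp_{\gamma(0)}(tY(y))$ with $Y$ continuous and injective.

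By invariance of domain, the image of $Y$ is a neighborhood of $T\dot\gamma(0)$. So $\gamma$ is shortest beyond $T$, a contradiction. □

In A2–A5 we assume only that no geodesic $\mathbb R\to\Omega$ of $G$ has conjugate points. This covers both hypotheses of Proposition 2.

### A2. Hopf's identity

**Lemma 2.** *There are a measurable function $\mu\ge0$, integrable on bounded sets, and a measurable 1-form $\zeta$ with $|\zeta|^2\le C\mu$, such that*
$$
\int F\,\mathfrak C\,dx=\int dF\wedge\zeta-\int F\mu\,dx\qquad(F\in C_c^\infty(\Omega)). \tag{7}
$$

*Proof.* A geodesic that ceases to exist in finite time converges to some $p\in P$. By Santaló's formula, the unit vectors whose geodesics meet the circle $|x-p|=\varepsilon$ within time $T$ have Liouville measure $O(\varepsilon T)$. Letting $\varepsilon\to0$, we see that almost every $G$-unit vector $q$ generates a geodesic defined on all of $\mathbb R$.

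For such $q$, Hopf's construction [6] applies. Let $y_n$ solve $y''+Ky=0$ along the geodesic, with $y_n(-n)=0$ and $y_n(0)=1$. Then $u(q)=\lim y_n'(0)$ exists, is measurable in $q$, and satisfies
$$
\dot u+u^2+K=0
$$
along the whole orbit. If $K\ge-\Lambda^2$ at times $|t|\le\delta$, Riccati comparison gives $|u(q)|\le\Lambda\coth\Lambda\delta$. So $u$ is bounded over compact subsets of $\Omega$.

By invariance of the Liouville measure, the flow derivative of $Fu$ has integral zero. This derivative is $u\,dF(q)-F(u^2+K)$. Let $m(x)$ and $W(x)$ be the means of $u^2$ and of $u(q)q$ over the unit circle at $x$. Then $|W|^2\le m$, and since $dA_\lambda=\lambda\,dx$,
$$
\int FK\,dx=\int\big(dF(W)-Fm\big)\,dx .
$$
Division by $c=1-\lambda^{-2}$ gives (7), with $\mu=m/c$ and $\zeta=(W_1dx_2-W_2dx_1)/c$.

It remains to prove integrability near $p\in P$. Take $F=f^2$ in (7), and use (5) and the Cauchy–Schwarz inequality:
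$$
\int f^2\mu\,dx\le C\int\big(|df|^2+|D^2(f^2)|\big)\,dx .
$$
Let $f$ have a fixed outer cutoff near $p$ and a rescaled inner cutoff on $\varepsilon\le|x-p|\le2\varepsilon$. The right-hand side is then independent of $\varepsilon$, and we let $\varepsilon\to0$. □

Let $\mathcal T$ consist of the functions in $C_c^\infty(\mathbb R^2)$ that are constant near each point of $P$. For $F\in\mathcal T$ put
$$
\mathcal B[F]=-\int dF\wedge\mathfrak b,\qquad \mathcal S[F]=-\int dF\wedge\mathfrak s,\qquad \mathcal N[F]=\int F\mu\,dx-\int dF\wedge\zeta .
$$
By (4) and (7), the linear functional $\mathcal S+\mathcal N$ vanishes whenever $F|_P=0$. By Stokes' theorem, $\mathcal B[F]+\mathcal S[F]=2\pi\sum j_pF(p)$. Hence there are numbers $B_p,S_p$ with
$$
\mathcal B[F]=\sum B_pF(p)+\mathcal N[F],\qquad \mathcal S[F]=\sum S_pF(p)-\mathcal N[F],\qquad B_p+S_p=2\pi j_p. \tag{8}
$$

In what follows, $(\mu,\zeta)$ may be any pair as in Lemma 2. If $\zeta=0$, then $\mathfrak C$ is integrable near $p$, and radial test functions give
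$$
S_p=\lim_{\varepsilon\to0}\oint_{|x-p|=\varepsilon}\mathfrak s. \tag{9}
$$
The integral in (9) is the outward flux of $sv$.

### A3. Isothermal coordinates

Fix $k>0$. With $z=x_1+ix_2$ we have
$$
k\xi+i\eta=\tfrac{k+1}2\,e^{-i\vartheta}(dz+b\,d\bar z),\qquad b=\tfrac{k-1}{k+1}\,e^{2i\vartheta}.
$$
By the measurable Riemann mapping theorem [14], there is a quasiconformal homeomorphism $w:\mathbb C\to\mathbb C$ with $w_{\bar z}=b\,w_z$. It is a smooth diffeomorphism on $\Omega$. Write $h=w^{-1}$, and let $J$ denote Jacobian determinants. Then
$$
G_k=e^{2\phi}|dw|^2,\qquad \phi=\tfrac12\log(k/J_w)=\tfrac12\log(kJ_h).
$$
We identify functions on the two planes by means of $w$. Until the end of A4, the symbols $\nabla,\operatorname{div},\Delta,*$ and the area element $d^2w$ refer to the $w$-plane. The $L^2$ norms of a 1-form in the two planes are comparable.

We use two standard properties of a quasiconformal homeomorphism $g$ of $\mathbb C$. They hold for every disc $D$, with center $z_0$ say, and with constants depending only on the distortion of $g$:
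$$
\max_{\partial D}|g-g(z_0)|\le C\min_{\partial D}|g-g(z_0)|, \tag{10}
$$
$$
\frac1{|D|}\int_D\Big(\log J_g-\log\frac{|g(D)|}{|D|}\Big)^2\le C. \tag{11}
$$
The first is quasisymmetry [14, Ch. 3]. The second is a form of Reimann's theorem [15], and follows from the fact that $J_g$ is a Muckenhoupt weight [14, Ch. 13]. In particular, $\phi\in L^2_{\rm loc}$ in both planes.

**Lemma 3.** *Put $\kappa_p=(k-1)B_p+(k^{-1}-1)S_p$. For $F\in\mathcal T$,*
$$
-\int\nabla F\cdot\nabla\phi\,d^2w=(k-1)\,\mathcal B[F]+(k^{-1}-1)\,\mathcal S[F]. \tag{12}
$$
*For every smooth compactly supported function $F$ of $w$,*
$$
\int\phi\,\Delta F\,d^2w=\sum\kappa_pF(p)+(k-k^{-1})\,\mathcal N[F]. \tag{13}
$$

*Proof.* Locally $k\xi+i\eta=e^{\phi-i\psi}dw$, where $\psi=\vartheta+\arg w_z$. Since $d\phi\wedge dw=-i\,{*d\phi}\wedge dw$, comparison with (6) gives $\varpi_k=d\psi+*d\phi$. That is,
$$
*d\phi=(k-1)\,\mathfrak b+(k^{-1}-1)\,\mathfrak s-d\arg w_z .
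$$
The last form is exact on $\Omega$. To see this, take a small circle about $p$ with tangent $\dot z$. Its image is a positively oriented simple closed curve, with tangent $w_z(\dot z+b\,\bar{\dot z})$. Both tangents wind once and $|b|<1$, so $w_z$ has winding number zero. Taking the wedge product with $dF$ and integrating gives (12). By (8), this is (13) for $F\in\mathcal T$.

For general $F$, subtract $(F-F(p))\,\chi(\log(|w-w(p)|/\varepsilon))$ near each singular point of the support. The result lies in $\mathcal T$. As $\varepsilon\to0$, the corrections tend to zero uniformly and in $W^{1,2}$. Their Laplacians are bounded in $L^2$ and have shrinking supports. As $\phi\in L^2_{\rm loc}$, the identity passes to the limit. □

### A4. Cone angles

Choose a base point $x_0$, normalize $w(x_0)=0$, and put
$$
F_T=\chi(\log|w|-T),\qquad r(T)=\max_{|w|=e^T}|h(w)-x_0| .
$$
The Dirichlet integral of $F_T$ does not depend on $T$, so
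$$
\Big|\int dF_T\wedge\zeta\Big|^2\le C\int_{\operatorname{supp}dF_T}\mu\,dx. \tag{14}
$$
The next lemma takes the place of Cohn-Vossen's inequality.

**Lemma 4.** *Suppose $\int\phi\,\Delta F_T\,d^2w\to\kappa$ as $T\to-\infty$, or as $T\to+\infty$. Then in the same limit*
$$
\frac{\log r(T)}T\ \longrightarrow\ 1+\frac\kappa{2\pi}\ \ge\ 0 .
$$

*Proof.* Consider
$$
\Phi(T)=-\frac1{2\pi}\int\phi\,\chi'(\log|w|-T)\,\frac{d^2w}{|w|^2}.
$$
Differentiation gives $2\pi\Phi'(T)=\int\phi\,\Delta F_T\,d^2w$, so $\Phi(T)/T\to\kappa/2\pi$.

On the other hand, $\Phi(T)$ is the mean of $\phi$ against a probability density on $D=\{|w|<e^{T+1}\}$ that is bounded by $C/|D|$. By (10), $|h(D)|$ is comparable to $r(T+1)^2$. Hence (11) yields
$$
\Phi(T)=\log r(T+1)-T+O(1).
$$
This gives the limit. It is nonnegative because $\log r(T)$ has the sign of $T$ when $|T|$ is large. □

**Lemma 5.** *For every $p\in P$ one has $B_p\ge0$ and $S_p\ge0$. In particular, $j_p\ge0$ and $|\kappa_p|\le Cj_p$.*

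*Proof.* Take $x_0=p$ and let $T\to-\infty$. By (13), (14) and the local integrability of $\mu$, Lemma 4 applies with $\kappa=\kappa_p$. Therefore
$$
2\pi+(k-1)B_p+(k^{-1}-1)S_p\ge0\qquad\text{for all }k>0 .
$$
The numbers $B_p,S_p$ do not depend on $k$. Let $k\to\infty$ and $k\to0$, and use (8). □

To argue in the same way at infinity we need a global bound.

**Lemma 6.** *The numbers $M=\int\mu\,dx$ and $j=\sum j_p$ are finite.*

*Proof.* Choose $f\in\mathcal T$ with $0\le f\le1$, $f=1$ for $|x|\le R$, $f=0$ for $|x|\ge2R$, and $|df|\le2/R$. A radial function that is constant near the finitely many relevant radii $|p|$ will do. Put
$$
Q=\int f^2\mu\,dx+\sum j_pf(p)^2<\infty .
$$
We bound $Q$ independently of $R$.

Apply (11) to the map $w$ on the disc $|x|<2R$. After subtracting a constant from $\phi$, which affects neither (12) nor (13), we have
$$
\int(1+\phi^2)|\nabla f|^2\,d^2w\le C. \tag{15}
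$$
By (13) and Lemma 5, $\Delta\phi=\nu+\operatorname{div}Z$, with a Radon measure $\nu$ and a field $Z\in L^2_{\rm loc}$ such that
$$
\int f^2\,d|\nu|+\int f^2|Z|^2\,d^2w\le CQ. \tag{16}
$$

Suppose first that $\phi,\nu,Z$ are smooth. As is usual for equations with measure data, we test with a bounded function of the solution, here $f^2\arctan\phi$. For $E=\int f^2|\nabla\phi|^2(1+\phi^2)^{-1}d^2w$, the bounds (15) and (16) give
$$
E\le C\big(\sqrt E+Q+\sqrt{EQ}+\sqrt Q\,\big).
$$
So $E\le C(1+Q)$, and by (15) again,
$$
\Big|\int\nabla(f^2)\cdot\nabla\phi\,d^2w\Big|\le C\sqrt E\le C\sqrt{1+Q}. \tag{17}
$$
In general, mollify $\phi,\nu,Z$ in the $w$-plane. The bounds (15) and (16) hold for the upper limits. Since $\phi$ is smooth near the support of $\nabla f$, the inequality between the outer terms of (17) passes to the limit.

Now use (12) and (17) with $k=2$ and $k=\frac12$. They bound $\mathcal B-\frac12\mathcal S$ and $\mathcal S-\frac12\mathcal B$ at $f^2$, whence
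$$
|\mathcal B[f^2]|+|\mathcal S[f^2]|\le C\sqrt{1+Q}.
$$
By (8) and $B_p\ge0$,
$$
2\pi\sum j_pf(p)^2=\mathcal B[f^2]+\mathcal S[f^2],\qquad \int f^2\mu\,dx\le\mathcal B[f^2]+C\sqrt Q .
$$
Thus $Q\le C\sqrt{1+Q}$, so $Q\le C$. Let $R\to\infty$. □

Only finitely many $j_p$ are therefore nonzero, and at all other singular points $B_p=S_p=0$. Define
$$
B_\infty=\sum B_p+M,\qquad S_\infty=\sum S_p-M,\qquad\text{so that}\quad B_\infty+S_\infty=2\pi j. \tag{18}
$$

**Lemma 7.** *One has $S_\infty\ge0$ and $j\le1$.*

*Proof.* Take $x_0=0$ and let $T\to+\infty$. By (13), (14) and Lemmas 4 and 6,
$$
\frac{\log r(T)}T\ \longrightarrow\ \gamma_k=1+\frac{(k-1)B_\infty+(k^{-1}-1)S_\infty}{2\pi}\ \ge\ 0 .
$$
Letting $k\to0$ gives $S_\infty\ge0$.

We next bound $\gamma_k$ from above by a length–area argument. The $G_k$-Dirichlet integral of $\log|x|$ over $\mathcal A_L=\{1\le|x|\le e^L\}$ equals
$$
2\pi L\,\big(k\theta_L+k^{-1}(1-\theta_L)\big),\qquad \theta_L=\frac1{2\pi L}\int_{\mathcal A_L}\frac{\langle v^\perp,x\rangle^2}{|x|^4}\,dx\in[0,1].
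$$
Note that $\theta_L$ does not depend on $k$. Fix a sequence $L\to\infty$ along which $\theta_L\to\theta$.

Given $k$, fix a large $T_0$ and define $T$ by $r(T)=e^L$. The annulus $e^{T_0}\le|w|\le e^T$ lies in $w(\mathcal A_L)$. By (10), $\log|h|$ increases by $L-O(1)$ along each of its radii. Conformal invariance and the Cauchy–Schwarz inequality show that the Dirichlet integral is at least $2\pi(L-O(1))^2/(T-T_0)$. Dividing by $2\pi L$ and passing to the limit, we find
$$
\gamma_k\le k\theta+k^{-1}(1-\theta)\qquad\text{for all }k>0 .
$$
The limits $k\to\infty$ and $k\to0$ give $B_\infty\le2\pi\theta$ and $S_\infty\le2\pi(1-\theta)$. By (18), $j\le1$. □

### A5. Rigidity

*Proof of Proposition 2.* Lemmas 5 and 7 give (2). Suppose $j=0$. Then all $B_p$ and $S_p$ vanish, and $0\le S_\infty=-M$. Hence $\mu$ and $\zeta$ vanish almost everywhere, and $\mathfrak C=0$ by (7). By (4) and (9), the form $\mathfrak s$ is closed, its integral around each $p$ is zero, and $\partial_vs=-s^2$.

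We claim that $s$ is bounded near each $p\in P$. Take a closed disc about $p$ containing no other singular point, and let $\delta$ exceed the maximum of $s^2$ on its boundary. Choose a smooth $\Psi$ equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$, with $\Psi'>0$ in between. Then
$$
d\big(\Psi(s^2)\,\mathfrak s\big)=-2s^4\,\Psi'(s^2)\,dx .
$$
On the disc with $\{|x-p|<\varepsilon\}$ removed, Stokes' theorem gives
$$
\int2s^4\Psi'(s^2)\,dx=\oint_{|x-p|=\varepsilon}\Psi(s^2)\,\mathfrak s=\oint_{|x-p|=\varepsilon}\big(\Psi(s^2)-1\big)\,\mathfrak s=O(\varepsilon),
$$
because the last integrand is bounded. So $s^2$ takes no value in $(\delta,2\delta)$ on the punctured disc. By connectedness, $s^2\le\delta$ there. The same argument for $v^\perp$ shows that $\omega$ is bounded near $p$.

All indices vanish, so $\vartheta$ is single-valued. Its gradient is locally bounded, so $v$ extends to a locally Lipschitz unit field on $\mathbb R^2$. Its orbits are unique and complete, and only countably many meet $P$. On every other orbit, $s$ solves $\dot s=-s^2$ for all time, which forces $s=0$. By continuity $s\equiv0$. Likewise $\omega\equiv0$, and hence $d\vartheta=0$. □

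*Proof of Proposition 1.* A parallel context has a constant metric, so (a) implies (c). The metric of a regular context is complete, so (c) implies (b) by Lemma 1. Finally, (b) implies (a) by Proposition 2 with $P=\emptyset$. □

### A6. Construction of the examples

*Proof of Proposition 3.* It suffices to find contexts with $\mathfrak C\le0$, $\mathfrak C\not\equiv0$, $\mathfrak C$ integrable, and $S_p=\pi j_p$ in (9). Such a context has $K\le0$, hence no conjugate points. Take $\mu=-\mathfrak C$, $\zeta=0$ and $k=\lambda$ in Lemma 3. Then
$$
\kappa_p=\pi j_p(\lambda+\lambda^{-1}-2)>0,
$$
and (13) shows that $\phi$ is subharmonic on the whole $w$-plane. By Reshetnyak's theorem [16], a metric $e^\phi|dw|$ with subharmonic $\phi$ has nonpositive curvature in Alexandrov's sense. Our space is complete and simply connected, so shortest curves are unique by the Cartan–Hadamard theorem [17, II.4.1].

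*One whorl.* In polar coordinates let $\vartheta=\varphi+\beta(r)$, where $\cos\beta=(2+r^2)^{-1/2}$. The flux of $sv$ through the circle of radius $r$ is
$$
\frac\pi r\,(r^2\cos^2\beta)'=\frac{4\pi}{(2+r^2)^2}.
$$
Thus $S_0=\pi$ and $\mathfrak C=-8/(2+r^2)^3$, as required.

*One loop.* We prescribe $\vartheta$ in orthogonal coordinates $(t,y)\in\mathbb R^2$ and recover the curves from a linear system, as is customary for Hencky–Prandtl nets. Put
$$
\rho=\frac{\chi(t+y^2)}{2(1+y^2)},\qquad \vartheta(t,y)=\int_0^y\rho(t,y')\,dy',\qquad a(t)=\vartheta(t,\infty).
$$
Then $\rho_t\le0$ and $|\partial_t^n\rho|\le C_n/(1+y^2)$. The function $a$ decreases from $\pi/4$ at $-\infty$ and vanishes for $t\ge1$. All its derivatives are bounded, and
$$
-a'(t)=\int_0^\infty\frac{-\chi'(t+z)}{4\sqrt z\,(1+z)}\,dz\ \ge\ c\,|t|^{-3/2}\qquad(t\le-1) \tag{19}
$$
with $c>0$.

We solve the system
$$
U_y=-\vartheta_tV,\qquad V_t=\rho\,U,\qquad U(t,0)=e^t,\qquad V(-\infty,y)=0 .
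$$
For $\hat U=e^{-t}U$ it reads
$$
\partial_y\hat U(t,y)=-\vartheta_t(t,y)\int_0^\infty e^{-r}(\rho\hat U)(t-r,y)\,dr,\qquad \hat U(\cdot,0)=1 .
$$
For each $n$, this is a linear ordinary differential equation in the Banach space of functions of $t$ with $n$ bounded continuous derivatives. Its coefficient operator is smooth in $y$, has norm $O(1/(1+y^2))$, and preserves positivity for $y\ge0$. Hence $\hat U$ is smooth, even in $y$, at least $1$, and has bounded $t$-derivatives of all orders. It follows that $V>0$ and
$$
|\partial_t^nV|\le C_ne^t/(1+y^2). \tag{20}
$$

The map $X(t,y)=\int_{-\infty}^tUe^{i\vartheta}\,dt'$ satisfies
$$
X_t=Ue^{i\vartheta},\qquad X_y=iVe^{i\vartheta},\qquad X(t,0)=e^t .
$$
The arc $X(t,\cdot)$ has length $O(e^t)$ and is straight where $y^2\ge1-t$. Prolong its ends to rays. As $|\vartheta|<\pi/4$, the resulting curve $\Gamma_t$ is a graph $x_1=g(t,x_2)$, with $g$ smooth. Locally in $t$, the upper ray is $X(t,y_0)+i\ell e^{ia(t)}$, $\ell\ge0$, for a fixed large $y_0$. Its normal velocity is $U(t,y_0)-\ell a'(t)>0$. The lower ray is symmetric, so $g_t>0$ everywhere.

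Now $g=e^t$ for $t\ge1$, and $g\to-|x_2|$ as $t\to-\infty$. The curves $\Gamma_t$ therefore foliate the sector $x_1>-|x_2|$. In this sector let the context be normal to the $\Gamma_t$. In the remaining quadrant let it be tangent to the circles about the origin.

We check smoothness across the ray $\arg x=3\pi/4$; the other ray is symmetric. Near a point of this ray the context angle is continuous and solves
$$
\langle x,e^{i\vartheta}\rangle=H(\vartheta), \tag{21}
$$
where $H=0$ for $\vartheta\ge\pi/4$, and
$$
H(a(t))=e^t\cos a(t)+\int_0^\infty V\sin\big(a(t)-\vartheta(t,y)\big)\,dy .
$$
By (20), all $t$-derivatives of the right-hand side are $O(e^t)$. By (19), each derivative of $H$ at $a(t)$ is then $O(e^t|t|^N)$ for some $N$, and tends to zero as $t\to-\infty$. So $H$ is smooth across $\pi/4$. On the ray, the $\vartheta$-derivative of $\langle x,e^{i\vartheta}\rangle-H(\vartheta)$ equals $|x|\ne0$. The implicit function theorem applied to (21) gives smoothness.

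The angle increases by $\pi/2$ across the sector and by $\pi/2$ across the quadrant, so $j_0=\frac12$. On the image of $X$ we have $\mathfrak s=\rho\,dy$. Elsewhere $\mathfrak s=0$, because the curves orthogonal to the context are straight there. Hence $\mathfrak C\,dx=\rho_t\,dt\wedge dy\le0$ on that image, $\mathfrak C=0$ elsewhere, and $\int\mathfrak C\,dx=-\pi/2$. Since $\mathfrak s$ has bounded support, Stokes' theorem gives $S_0=\pi/2=\pi j_0$.

*Two loops.* The context just constructed is horizontal for $x_1\ge e$. Keep its part in $x_1\le3$ and reflect it in the line $x_1=3$. The result is smooth apart from two singular points. Reflection preserves $\mathfrak C$, the index, and the flux (9), so this context also has the required properties. □
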